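\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Vn}{\mathcal V_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Testing Conditional Independence by Inverting the Distance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial distance covariance and partial martingale difference divergence are computed from pairwise distances alone, but they do not characterize conditional independence or conditional mean independence. This article removes that defect without introducing a bandwidth, a sieve or a penalty. In the usual trace formula, we replace the centering matrix by the pseudoinverse of the centered distance matrix of the conditioning variable $Z$, with distances raised to a fixed power. When the law of $Z$ is regular of some unknown dimension $d$, the resulting coefficient tends to zero if and only if the null hypothesis holds. A wild bootstrap gives a test that has asymptotically exact size under heteroskedasticity and detects alternatives at the rate $n^{-1/2}$. The two regressions on $Z$ need only have smoothness indices whose sum exceeds $d/2$, a threshold that no test can lower. When $Z$ has a density, we find the limiting distributions explicitly. The proofs rest on a new $L^2$ stability inequality for the inverse distance matrix of a random sample.
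\end{abstract}

\section{Introduction}
Distance covariance (Sz\'ekely et al., 2007) and the martingale difference divergence, or MDD (Shao and Zhang, 2014), have three attractive properties. They are closed-form functions of pairwise distances. They vanish exactly under the hypothesis of interest. The tests based on them detect departures of order $n^{-1/2}$. Variable selection and causal discovery, however, require adjustment for a third variable $Z\in\R^q$, and the relevant hypotheses are
\begin{equation}\label{eq:two}
Y\perp\!\!\!\perp X\mid Z\qquad\text{and}\qquad \E[Y\mid X,Z]=\E[Y\mid Z].
\end{equation}

Existing extensions to \eqref{eq:two} give up at least one of the three properties. Partial distance covariance (Sz\'ekely and Rizzo, 2014) and partial MDD (Park et al., 2015) keep the closed form but can be nonzero under the null hypothesis. Smoothing methods (Wang et al., 2015; Song and Yuan, 2026) and kernel methods (Fukumizu et al., 2008; Zhang et al., 2011) need a bandwidth or a penalty that vanishes at a suitable rate. The nearest-neighbor coefficient of Azadkia and Chatterjee (2021) needs no tuning and is consistent for every distribution. However, the test based on it has trivial power against $n^{-1/2}$ alternatives, even when the law of $X$ given $Z$ is known (Shi et al., 2024). Chatterjee et al.\ (2026) develop a related nearest-neighbor measure of mean dependence.

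Our starting point is the test of Lee and Zhang (2026), who repair partial MDD by applying the MDD to the residuals of a sieve regression of $Y$ on $Z$. Their test has $n^{-1/2}$ power and uses no model for $X$ given $Z$. Their theory assumes errors that are independent of $(X,Z)$ and an undersmoothed sieve of dimension $o(\sqrt n)$. With splines, this calls for a regression function of smoothness greater than $q$. They leave open how to choose the sieve from the data and how to allow heteroskedasticity.

This paper shows that no sieve has to be chosen. Let $\mathbf A$ and $\mathbf B$ be the distance matrices of $W=(X,Z)$ and of $Y$, and let $\mathbf H=\mathbf I-\mathbf 1\mathbf 1^\top/n$. Up to normalization, the squared sample distance covariance is $\tr(\mathbf{AHBH})/(\tr\mathbf H)^2$. We propose
\begin{equation}\label{eq:stat}
\Vn^2=\frac{\tr(\mathbf{AQBQ})}{(\tr\mathbf Q)^2},\qquad
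\mathbf Q=\Big(-\tfrac12\mathbf{HDH}\Big)^{+},\qquad D_{ij}=\|Z_i-Z_j\|^\gamma,
\end{equation}
where $+$ denotes the Moore--Penrose inverse. The exponent $\gamma$ depends neither on $n$ nor on the smoothness of the data. If $d$ is the intrinsic dimension of $Z$, then $\gamma=1$ is admissible for every $d>2$ and $\gamma=1/3$ for every $d\ge1$. Taking $B_{ij}=\|Y_i-Y_j\|^2/2$ gives the version for conditional means. Under a regularity condition on the law of $Z$, we prove the following for both hypotheses in \eqref{eq:two}.
\begin{enumerate}[label=(\roman*)]
\item $\Vn$ tends to zero if and only if the null hypothesis holds. No smoothness is needed.
\item A wild bootstrap test has asymptotically exact size, uniformly, and has $n^{-1/2}$ power when the two regressions on $Z$ have smoothness $s,s'>0$ with $s+s'>d/2$. For a fixed law, $s\ge d/2$ suffices with no smoothness of $X$ given $Z$. None of $s,s',d$ has to be known.
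\item When $Z$ has a density, the limiting distributions are explicit. They approach those of the oracle statistic, which knows both regressions, as $\gamma\downarrow0$.
\end{enumerate}

Some restriction on the null hypothesis is unavoidable (Shah and Peters, 2020). The usual requirement that two estimation errors have product $o(n^{-1/2})$ amounts to $s>d/2$ when $s=s'$, which is twice what we need. For scalar parameters, the threshold $s+s'=q/2$ is known to be optimal (Robins et al., 2009). It is reached by strongly undersmoothed series or local polynomials (Donald and Newey, 1994; Cattaneo et al., 2018; McClean et al., 2024). Among methods without a smoothing parameter, differencing (Yatchew, 1997) is root-$n$ consistent in at most three dimensions. The matching estimators of Holzmann and Meister (2024), designed for other scalar functionals, fit polynomials whose degree is chosen according to the dimension. To our knowledge, \eqref{eq:stat} is the first conditional dependence coefficient with all three properties above in every dimension.

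The statistic resembles a kernel conditional independence statistic whose penalty has been set to zero. Indeed, $(\mathbf Qy)_i/Q_{ii}$ is the leave-one-out residual of an exact interpolant of $y$ (Dubrule, 1983). Interpolants of this kind are inconsistent for noisy data (Rakhlin and Zhai, 2019), so the usual arguments do not apply. In addition, $\mathbf Q$ is badly conditioned, because a random sample contains both very close pairs and large holes. We control these by deleting a close pair and by inserting a point in a hole (Lemma~\ref{lem:stab}).

Section~\ref{sec:prelim} sets up the notation. Section~\ref{sec:test} studies the coefficient and its null distribution, Section~\ref{sec:boot} the bootstrap, and Section~\ref{sec:power} the power. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We observe $n$ independent copies of $(X,Y,Z)$, whose components are Euclidean vectors. Let $\mu$ be the law of $Z$. Fix continuous maps $\Phi$ and $\Psi$ into real separable Hilbert spaces, and write $\Phi_i=\Phi(W_i)$ and $\Psi_i=\Psi(Y_i)$. Define
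\begin{gather*}
f(Z)=\E[\Psi(Y)\mid Z],\qquad \Delta(W)=\E[\Psi(Y)\mid W]-f(Z),\qquad e=\Psi(Y)-\E[\Psi(Y)\mid W],\\
g(Z)=\E[\Phi(W)\mid Z],\qquad \xi=\Phi(W)-g(Z),\qquad \Cc(Z)=\E[\Delta(W)\otimes\xi\mid Z].
\end{gather*}
Thus $\Cc(Z)$ is the conditional covariance of $\Psi(Y)$ and $\Phi(W)$. We write $\xi\xi^*$ for the rank-one operator generated by $\xi$, and put $V(W)=\E[ee^*\mid W]$ and $\Gamma(Z)=\E[\xi\xi^*\mid Z]$. Matrices act on vectors with Hilbert-valued entries in the natural way, and $\|\cdot\|$ is the operator norm for matrices. The null hypothesis is
\[
H_0:\ \Delta(W)=0\quad\text{almost surely}.
\]

\subsection{Review of Distance Kernels}
Put $A_{ij}=\|\Phi_i-\Phi_j\|^2/2$ and $B_{ij}=\|\Psi_i-\Psi_j\|^2/2$. Since $\mathbf Q\mathbf 1=0$, the statistic \eqref{eq:stat} satisfies
\[
\Vn=\|S_n\|,\qquad S_n=\frac1{\tr\mathbf Q}\sum_{i,j}Q_{ij}\,\Psi_i\otimes\Phi_j .
\]
Euclidean distance corresponds to $\langle\Phi(w),\Phi(w')\rangle=\|w\|+\|w'\|-\|w-w'\|$. The mean of this feature determines a law with a finite first moment (Lyons, 2013). Hence $H_0$ is conditional independence when $\mathbf B$ is the distance matrix of $Y$. It is conditional mean independence when $\Psi(y)=y$. We call $\Phi$ \emph{characteristic} if its mean determines every compactly supported law. Euclidean distance and $A_{ij}=1-\exp(-\|W_i-W_j\|^2)$ are examples.

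Fix $\gamma\in(0,2)$. Let $\nu$ be the multiple of $\|\omega\|^{-q-\gamma}d\omega$ for which $\int|e^{\imath\omega^\top z}-1|^2d\nu=\|z\|^\gamma$ (Sz\'ekely et al., 2007, Lemma 1). Let $\mathcal U$ consist of the real functions
\begin{equation}\label{eq:U}
u(z)=u(0)+\int(e^{\imath\omega^\top z}-1)k(\omega)\,\nu(d\omega),\qquad \En(u):=\int|k|^2d\nu<\infty .
\end{equation}
We call $\En(u)$ the energy of $u$. It satisfies $|u(z)-u(z')|^2\le\|z-z'\|^\gamma\En(u)$. The space $\mathcal U$ contains the Sobolev space $H^m(\R^q)$ with $m=(q+\gamma)/2$, on which $\En(u)$ is a constant multiple of $\int|\widehat u|^2\|\omega\|^{2m}d\omega$. For Hilbert-valued functions, the energy is summed over coordinates. We measure the smoothness of $f$, and likewise of $g$, by
\[
a_f(t)^2=\inf_u\big\{\E\|f(Z)-u(Z)\|^2+t^{d+\gamma}\En(u)\big\},
\]
where $d$ is defined in (A1) below. Throughout, $h=n^{-1/d}$.

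\section{Conditional Independence Test}\label{sec:test}
Unless we say that it is fixed, the law of the data may change with $n$, while the dimensions, $\gamma$, $L$, $\Phi$ and $\Psi$ do not. Results for such sequences hold uniformly over any class on which the assumptions hold uniformly.

\begin{assumption}\label{as:A}
There are constants $d>2\gamma$ and $L\ge1$ such that:
\begin{itemize}
\item[(A1)] $L^{-1}r^d\le\mu\{z':\|z'-z\|\le r\}\le Lr^d$ for all $z$ in the support of $\mu$ and all $0<r\le1$.
\item[(A2)] $\|W\|\le L$, $\E[\|Y\|^4\mid W]\le L$, and $\|\Psi(y)\|\le L(1+\|y\|)$.
\end{itemize}
\end{assumption}

Condition (A1) holds when $Z$ has a density bounded above and away from zero on a bounded Lipschitz domain or a compact $d$-dimensional manifold. It also covers many fractal laws. The variables $X$ and $Y$ may be discrete, and the conditional variance of $Y$ may depend on $W$ in any bounded way. When $d=q$, the law $\mu$ has a bounded density $\pi$, and we put $w(z)=\pi(z)^{\gamma/q}/\E[\pi(Z)^{\gamma/q}]$.

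\begin{theorem}\label{thm:coef}
Suppose that Assumption~\ref{as:A} holds.
\begin{enumerate}[label=(\roman*)]
\item The weights $Q_{ii}$ are positive, and
\[
S_n=\frac{\sum_iQ_{ii}\,\Cc(Z_i)}{\sum_iQ_{ii}}+O_p\big\{n^{-1/2}+a_f(h)a_g(h)\big\}.
\]
\item Let the law be fixed and let $\Phi$ be characteristic. If $H_0$ is true, then $\Vn\to^p0$. If $H_0$ is false, then $1/\Vn=O_p(1)$.
\item If the law is fixed and $d=q$, then $S_n\to^p\E[w(Z)\Cc(Z)]$.
\end{enumerate}
\end{theorem}

For scalar $Y$, with $\Psi(y)=y$ and Euclidean distance on $W$, the limit of $\Vn^2$ in (iii) is $\mathrm{MDD}^2(w(Z)\{Y-f(Z)\}\mid W)$. This is the population quantity of Lee and Zhang (2026) with a positive weight.

To calibrate a test, the second error term in (i) must be smaller than the first.

\begin{assumption}\label{as:B}
The following conditions hold.
\begin{itemize}
\item[(B1)] $\sup_n\{a_f(t)+a_g(t)\}\to0$ as $t\to0$, and $\sqrt n\,a_f(h)a_g(h)\to0$.
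\item[(B2)] $\E[\|e\|^2\|\xi\|^2]\ge1/L$.
\end{itemize}
\end{assumption}

Condition (B2) rules out a degenerate statistic. To interpret (B1), say that a function is $s$-smooth if it agrees $\mu$-almost everywhere with a function on $\R^q$ whose H\"older norm of order $s$ is at most $L$.

\begin{proposition}\label{prop:smooth}
Under Assumption~\ref{as:A}, Condition (B1) holds in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $f$ is $s$-smooth and $g$ is $s'$-smooth, where $s,s'>0$ and $s+s'>d/2$;
\item the law is fixed, and one of $f$ and $g$ is $(d/2)$-smooth.
\end{enumerate}
\end{proposition}

The Euclidean feature $\Phi(x,z)$ is only $1/2$-H\"older in $z$, which limits $s'$. A smooth choice such as $A_{ij}=1-\exp(-\|W_i-W_j\|^2)$ lets $g$ inherit all the smoothness of the law of $X$ given $Z$. The smoothness of $f$ is not affected by this choice.

Our test statistic is $T_n=n\Vn^2$.

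\begin{theorem}\label{thm:null}
There are constants $\vartheta_1\ge1$ and $\vartheta_2\ge0$, depending only on $(q,\gamma)$, with the following property. Under $H_0$ and Assumptions~\ref{as:A} and~\ref{as:B}, if the law is fixed and $d=q$, then $\sqrt nS_n\to^D\mathcal G$ and $T_n\to^D\|\mathcal G\|^2$. Here $\mathcal G$ is centered Gaussian with covariance operator
\begin{equation}\label{eq:Sigma}
\Sigma=\vartheta_1\,\E\big[w(Z)^2\,V(W)\otimes\xi\xi^*\big]+\vartheta_2\,\E\big[w(Z)^2\,V(W)\otimes\Gamma(Z)\big].
\end{equation}
Moreover, $\vartheta_1\to1$ and $\vartheta_2\to0$ as $\gamma\downarrow0$.
\end{theorem}

Since also $w\to1$ as $\gamma\downarrow0$, the operator $\Sigma$ approaches the covariance of the oracle score $e\otimes\xi$.

\begin{remark}[A partial distance correlation]\label{rem:cor}
The ratio $\tr(\mathbf{AQBQ})/\{\tr(\mathbf{AQAQ})\tr(\mathbf{BQBQ})\}^{1/2}$ lies in $[0,1]$ whenever it is defined. The proofs of Theorem~\ref{thm:coef}(i) and (iii) need from (A2) only that the two features have bounded fourth moments given $Z$. They therefore apply to the denominator as well.
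\end{remark}

\begin{remark}[Differencing in every dimension]
For $q=\gamma=1$ and ordered $Z_i$, we have $y^\top\mathbf Qy=\sum_i(y_{i+1}-y_i)^2/(Z_{i+1}-Z_i)$. Thus $\mathbf Q$ is a multivariate form of differencing. Consider the model $Y=\beta X+f_0(Z)+e$ with $\E[e\mid W]=0$, and let $\widehat\beta=\mathbf X^\top\mathbf Q\mathbf Y/\mathbf X^\top\mathbf Q\mathbf X$. Apply Theorem~\ref{thm:null} with response $Y-\beta X$ and $\Phi(W)=X$, and apply Remark~\ref{rem:cor} to the denominator. This gives $\sqrt n(\widehat\beta-\beta)\to^DN(0,\Sigma/\{\E w(Z)\xi^2\}^2)$ for every $q$, provided the smoothness indices of $f_0$ and $\E[X\mid Z]$ sum to more than $q/2$.
\end{remark}

\section{Bootstrap-based Test}\label{sec:boot}
The bootstrap needs residuals that are consistent, at no particular rate. Take deterministic weights $v_1\ge\dots\ge v_{n-1}\ge0$ that sum to one and satisfy $v_1\to0$ and $\sum_kkv_k=o(n)$. One may use $v_k\propto1/k$, or equal weights on $k\le\sqrt n$. The choice affects neither $T_n$ nor any limit below.
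\begin{enumerate}
\item Let $i(k)$ index the $k$th nearest neighbor of $Z_i$, with ties broken by index. Put $\widehat e_i=\Psi_i-\sum_kv_k\Psi_{i(k)}$, and let $\mathbf R$ be the matrix with $\widehat e=\mathbf R\Psi$.
\item Draw independent standard normal variables $\eta_1^*,\dots,\eta_n^*$ and compute
\[
T_n^*=\frac{n}{(\tr\mathbf Q)^2}\Big\|\sum_i\eta_i^*\,\widehat e_i\otimes(\mathbf Q\Phi)_i\Big\|^2
=\frac{n}{(\tr\mathbf Q)^2}\sum_{i,j}\eta_i^*\eta_j^*(\mathbf{RBR}^\top)_{ij}(\mathbf{QAQ})_{ij}.
\]
\item Reject $H_0$ if $T_n$ exceeds $t_n^*$, the $(1-\alpha)$ quantile of $T_n^*$ given the data.
\end{enumerate}

\begin{theorem}\label{thm:boot}
Along every sequence of laws that satisfies $H_0$ and Assumptions~\ref{as:A} and~\ref{as:B}, we have $P(T_n>t_n^*)\to\alpha$.
\end{theorem}

The theorem covers every $d$ and does not require $T_n$ to converge in distribution.

\section{Asymptotic Power under Alternatives}\label{sec:power}
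Fix the law of $W$, the function $f$, and a bounded function $\Delta_0$ with $\E[\Delta_0(W)\mid Z]=0$ and $P\{\Delta_0(W)\ne0\}>0$. Consider
\[
H_{1,n}:\quad\E[\Psi(Y)\mid W]=f(Z)+c_n\Delta_0(W).
\]
This includes additive shifts of the mean and perturbations of the conditional density of $Y$.

\begin{theorem}\label{thm:power}
Suppose that $H_{1,n}$ and Assumption~\ref{as:A} hold and that $\Phi$ is characteristic.
\begin{enumerate}[label=(\roman*)]
\item If $c_n=1$, then $P(T_n>t_n^*)\to1$.
\item If (B1) holds and $\sqrt n|c_n|\to\infty$, then $P(T_n>t_n^*)\to1$.
\item Suppose that Assumption~\ref{as:B} holds, $d=q$, $\sqrt nc_n\to\tau\in\R$, and $V(W)$ converges almost surely in trace norm. Define $\mathcal G$ by \eqref{eq:Sigma} with the limiting $V$, and let $m_\Delta=\E[w(Z)\Delta_0(W)\otimes\Phi(W)]$. Then $m_\Delta\neq0$, $T_n\to^D\|\mathcal G+\tau m_\Delta\|^2$, and
\[
P(T_n>t_n^*)\to P\big(\|\mathcal G+\tau m_\Delta\|^2>t_{1-\alpha}\big),
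\]
where $t_{1-\alpha}$ is the $(1-\alpha)$ quantile of $\|\mathcal G\|^2$.
\end{enumerate}
\end{theorem}

Consider the setting of Lee and Zhang (2026) with a complete basis and uniformly distributed $Z$. Then $\mathcal G$ has the law of their Gaussian limit multiplied by $(\vartheta_1+\vartheta_2)^{1/2}$, and the shift is the same. The asymptotic efficiency relative to a correctly tuned sieve is therefore $1/(\vartheta_1+\vartheta_2)$, which tends to one as $\gamma\downarrow0$.

The smoothness threshold cannot be lowered. The next statement is a testing version of the lower bound of Robins et al.\ (2009), and its proof follows their construction. Let $\mathcal P$ contain the laws for which $Z$ is uniform on $[0,1]^q$, $X,Y\in\{-1,1\}$, $\E[Y\mid Z]$ is $s$-smooth and $\E[X\mid Z]$ is $s'$-smooth. Let $\mathcal P_{n,\delta}\subset\mathcal P$ contain those for which $\mathrm{cov}(X,Y\mid Z)$ is nonnegative and is at least $n^{-1/2+\delta}$ with probability at least $1/2$.

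\begin{proposition}\label{prop:lower}
Let $s,s'>0$. If $s+s'>q/2$, our test with $\Phi(W)=X$ and $\Psi(Y)=Y$ has power tending to one uniformly over $\mathcal P_{n,\delta}$, for every $\delta>0$. If $s+s'<q/2$, there is $\delta>0$ such that the smallest power of any test over $\mathcal P_{n,\delta}$ exceeds its size over the null laws in $\mathcal P$ by at most $o(1)$.
\end{proposition}

\section{Discussion and Conclusions}\label{sec:disc}
One matrix inversion turns distance covariance and the MDD into measures of conditional dependence. The resulting tests adapt to the intrinsic dimension of $Z$ and to the way smoothness is divided between the two regressions.

Three limitations remain. First, (A1) excludes atoms, mixtures of different dimensions and densities that approach zero. In this respect our coefficient is less general than that of Azadkia and Chatterjee (2021). Second, under a fixed alternative we obtain the rate $n^{-1/2}$ around the weighted average in Theorem~\ref{thm:coef}(i), but no rate for the convergence of that average to its limit. Third, the results are asymptotic, and we report no simulations. The constants in our bounds depend on $\gamma$, so the efficiency gain from a very small exponent may require a large sample.

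\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. \emph{Ann. Statist.} 49.
\item Ball, K. (1992). Eigenvalues of Euclidean distance matrices. \emph{J. Approx. Theory} 68.
\item Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. \emph{Econometric Theory} 34.
\item Chatterjee, A., Niu, Z. and Bhattacharya, B. B. (2026). Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs. arXiv:2607.04692.
\item Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \emph{J. Multivariate Anal.} 50.
\item Dubrule, O. (1983). Cross validation of kriging in a unique neighborhood. \emph{Math. Geol.} 15.
\item Fukumizu, K., Gretton, A., Sun, X. and Sch\"olkopf, B. (2008). Kernel measures of conditional dependence. \emph{Adv. Neural Inf. Process. Syst.} 20.
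\item Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. Preprint.
\item Lee, C. E. and Zhang, X. (2026). Testing conditional mean independence. arXiv:2611.16227.
\item Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41.
\item McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
\item Park, T., Shao, X. and Yao, S. (2015). Partial martingale difference correlation. \emph{Electron. J. Stat.} 9.
\item Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. \emph{Ann. Appl. Probab.} 13.
\item Pitt, L. D. (1978). Local times for Gaussian vector fields. \emph{Indiana Univ. Math. J.} 27.
\item Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{Proc. COLT}.
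\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.
\item Shao, X. and Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. \emph{J. Amer. Statist. Assoc.} 109.
\item Shi, H., Drton, M. and Han, F. (2024). On Azadkia--Chatterjee's conditional dependence coefficient. \emph{Bernoulli} 30.
\item Song, X. and Yuan, J. (2026). A projection approach to nonparametric significance and conditional independence testing. arXiv:2602.15289.
\item Stein, M. L. (2002). The screening effect in kriging. \emph{Ann. Statist.} 30.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5.
\item Sz\'ekely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.} 42.
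\item Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35.
\item Wang, X., Pan, W., Hu, W., Tian, Y. and Zhang, H. (2015). Conditional distance correlation. \emph{J. Amer. Statist. Assoc.} 110.
\item Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Econom. Lett.} 57.
\item Zhang, K., Peters, J., Janzing, D. and Sch\"olkopf, B. (2011). Kernel-based conditional independence test and application in causal discovery. \emph{Proc. UAI}.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Technical Proofs}
Positive constants $C$ and $\kappa$ do not depend on $n$ and may change from line to line. Let $\rho_i$ be the distance from the $i$th point to its nearest neighbor. We write $\mathbf M=h^\gamma\mathbf Q$ and $\Lambda_i=(h/\rho_i)^\gamma$. Thus $\mathbf M$ is the matrix $\mathbf Q$ of the rescaled points $Z_i/h$. A function of $Z$ is identified with its vector of values at the sample. Under (A1), the $Z_i$ are distinct almost surely.

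\subsection{Lemmas on the inverse distance matrix}
The first lemma is deterministic and collects classical facts. Part (ii) is a form of local nondeterminism (Pitt, 1978; see also Ball, 1992).

\begin{lemma}\label{lem:det}
Let $z_1,\dots,z_n$ be distinct points, let $y\in\R^n$, and put $c=\mathbf Qy$.
\begin{enumerate}[label=(\roman*)]
\item $y^\top\mathbf Qy=\min\{\En(u):u(z_i)=y_i\text{ for all }i\}$. For a suitable constant $y_0$, the minimum is attained by the interpolant $y_0-\frac12\sum_jc_j\|z-z_j\|^\gamma$.
\item There is $C_\gamma$, depending only on $(q,\gamma)$ and tending to $2$ as $\gamma\downarrow0$, such that
\[
\sum_i\rho_i^\gamma c_i^2\le C_\gamma\,y^\top\mathbf Qy,\qquad 0\preceq\mathbf Q\preceq C_\gamma\diag(\rho_i^{-\gamma}),\qquad Q_{ii}\ge\rho_i^{-\gamma}.
\]
\item Let $J$ be a proper subset of the indices. Let $r$ be $y$ minus the interpolant computed from the points outside $J$, and let $\sigma_j$ be the distance from $z_j$ to those points. Then, for $i\in J$,
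\[
c_i=(\mathbf Qr)_i,\qquad |r_i|\le\sigma_i^{\gamma/2}\sum_{j\in J}\sigma_j^{\gamma/2}|c_j|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $b\perp\mathbf 1$, put $[b]^2=-\frac12b^\top\mathbf Db=\int|\sum_jb_je^{\imath\omega^\top z_j}|^2d\nu$. Let $\varphi$ be smooth, radial and supported in the open unit ball, with $\int\varphi^2=1$. By scaling and rotation invariance,
\[
\int_0^\infty\!\!\int\Big\{\varphi\Big(\frac{z-x}t\Big)-\varphi\Big(\frac{z'-x}t\Big)\Big\}^2t^{\gamma-q-1}\,dx\,dt=I_\gamma\|z-z'\|^\gamma .
\]
When $\|z-z'\|=1$, the range $t<1/2$ contributes $2^{1-\gamma}/\gamma$, and the rest is at most $C\int_{1/2}^\infty t^{\gamma-3}dt$. Hence $C_\gamma:=\gamma2^\gamma I_\gamma$ is finite and tends to $2$. Since $b\perp\mathbf 1$,
\[
I_\gamma[b]^2=\int_0^\infty\!\!\int\Big\{\sum_jb_j\varphi\Big(\frac{z_j-x}t\Big)\Big\}^2t^{\gamma-q-1}\,dx\,dt .
\]
The regions $\{\|x-z_j\|<t<\rho_j/2\}$ are disjoint, and only the $j$th term is nonzero on the $j$th region. Restricting the integral to these regions gives
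\begin{equation}\label{eq:lnd}
\sum_j\rho_j^\gamma b_j^2\le C_\gamma[b]^2 .
\end{equation}
In particular, $-\frac12\mathbf{HDH}$ is positive definite on $\mathbf 1^\perp$. Therefore
\begin{equation}\label{eq:dual}
y^\top\mathbf Qy=[c]^2=\max_{0\ne b\perp\mathbf 1}\frac{(b^\top y)^2}{[b]^2}.
\end{equation}
The first two claims in (ii) follow from \eqref{eq:lnd}, \eqref{eq:dual} and the Cauchy--Schwarz inequality. For the third, let $b$ equal $1$ at $z_i$ and $-1$ at its nearest neighbor.

If $u$ interpolates $y$, then \eqref{eq:U} gives $(b^\top y)^2\le[b]^2\En(u)$, so $\En(u)\ge y^\top\mathbf Qy$. The function in (i) interpolates $y$ because $-\frac12\mathbf{HD}c=\mathbf Hy$. It corresponds to $k(\omega)=\sum_jc_je^{-\imath\omega^\top z_j}$ and so has energy $[c]^2$. This proves (i).

For (iii), the interpolant from the points outside $J$ has zero coefficients on $J$. Hence $\mathbf Q(y-r)$ vanishes on $J$, which is the first claim. Since $r$ vanishes outside $J$, part (i) gives $r_j^2\le\sigma_j^\gamma\,r^\top\mathbf Qr$, and $r^\top\mathbf Qr=\sum_{j\in J}r_jc_j$. Together these give $(r^\top\mathbf Qr)^{1/2}\le\sum_{j\in J}\sigma_j^{\gamma/2}|c_j|$, and the second claim follows.
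\end{proof}

\begin{lemma}\label{lem:mom}
Under Assumption~\ref{as:A}, there is $p\in(1,2)$ such that $\E[\Lambda_1^{2p}\mid Z_1]\le C$ and $\E[\{(\mathbf M^2)_{11}\}^p]\le C$. Moreover, $\tr\mathbf M^2=O_p(n)$ and $\|\mathbf M\|^2=o_p(n)$. For each $\delta>0$ and all large $n$,
\begin{equation}\label{eq:count}
\#\{i:M_{ii}<\delta\}\le C\delta^{d/\gamma}n .
\end{equation}
In particular, $\kappa n\le\tr\mathbf M=O_p(n)$.
\end{lemma}

\begin{proof}
Choose $p\in(1,2)$ with $2p\gamma<d$. The first bound follows from $P(\rho_1\le th\mid Z_1)\le Lt^d$. By Jensen's inequality, Lemma~\ref{lem:det}(ii) and the monotonicity of eigenvalues,
\[
\sum_i\{(\mathbf M^2)_{ii}\}^p\le\tr\mathbf M^{2p}\le C\sum_i\Lambda_i^{2p}.
\]
This gives the next three claims. If $M_{ii}<\delta$, then $\rho_i>h\delta^{-1/\gamma}$. The balls of radius $h\delta^{-1/\gamma}/2$ around such points are disjoint, so (A1) gives \eqref{eq:count}.
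\end{proof}

The next lemma is the main step. Its second inequality does not follow from the first, because $\|\mathbf M\|$ is unbounded.

\begin{lemma}[Stability]\label{lem:stab}
Under Assumption~\ref{as:A}, for $n\ge4$ and every Hilbert-valued $g\in L^2(\mu)$,
\[
\E\sum_{i,j}M_{ij}\langle g(Z_i),g(Z_j)\rangle\le Cn\,a_g(h)^2,\qquad \E\|(\mathbf Mg)_1\|^2\le C\,a_g(h)^2 .
\]
\end{lemma}

\begin{proof}
By summing over coordinates, we may assume that $g$ is real. Write $a=a_g(h)$. For $u\in\mathcal U$, Lemma~\ref{lem:det}(i) and (ii) give
\[
g^\top\mathbf Mg\le2h^\gamma\En(u)+C\sum_i\Lambda_i(g-u)^2(Z_i).
\]
Since $h^\gamma=nh^{d+\gamma}$ and $\E[\Lambda_1\mid Z_1]\le C$, the first inequality follows. Put $c=\mathbf Qg$. By Lemma~\ref{lem:det}(ii) and exchangeability,
\begin{equation}\label{eq:basic}
\E[\rho_1^\gamma c_1^2]\le Ch^{-\gamma}a^2 .
\end{equation}

Let $r(z)$ be $g(z)$ minus the interpolant of $g$ at $Z_3,\dots,Z_n$. Let $\sigma(z)$ be the distance from $z$ to these points. Write $r_i=r(Z_i)$ and $\sigma_i=\sigma(Z_i)$. In the sample without $Z_2$, Lemma~\ref{lem:det}(ii) and (iii) with $J=\{1\}$ show that the coefficient of $Z_1$ has absolute value at least $\sigma_1^{-\gamma}|r_1|$. The bound \eqref{eq:basic}, applied to that sample, gives
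\begin{equation}\label{eq:near}
\E[r_1^2\sigma_1^{-\gamma}]\le Ch^{-\gamma}a^2 .
\end{equation}

\emph{Step 1: large holes.} Let $F=\{\epsilon\sigma_1<\|Z_2-Z_1\|<\sigma_1/2\}$. Since $\sigma_1\le2L$, (A1) shows that $P(F\mid Z_1,Z_3,\dots,Z_n)\ge\kappa\sigma_1^d$ for a small enough constant $\epsilon>0$. On $F$, each of $Z_1$ and $Z_2$ is the unique nearest neighbor of the other. Also $\rho_1=\rho_2>\epsilon\sigma_1$ and $\sigma_2\le2\sigma_1$. Lemma~\ref{lem:det}(iii) with $J=\{1,2\}$ therefore gives, on $F$,
\[
r_1^2\sigma_1^{-\gamma}\le C\sigma_1^\gamma(c_1^2+c_2^2)\le C(\rho_1^\gamma c_1^2+\rho_2^\gamma c_2^2).
\]
Taking expectations and using exchangeability, we obtain
\begin{equation}\label{eq:hole}
\begin{aligned}
\E[r_1^2\sigma_1^{d-\gamma}]&\le C\,\E\big[\rho_1^\gamma c_1^2\,\mathbf 1\{Z_2\text{ is the unique nearest neighbor of }Z_1\}\big]\\
&\le\frac{C}{n-1}\E[\rho_1^\gamma c_1^2]\le Ch^{d-\gamma}a^2 .
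\end{aligned}
\end{equation}
Since $1\le(h/\sigma_1)^\gamma+(\sigma_1/h)^{d-\gamma}$, the bounds \eqref{eq:near} and \eqref{eq:hole} yield
\begin{equation}\label{eq:risk}
\E r_1^2\le Ca^2 .
\end{equation}

\emph{Step 2: close pairs.} By \eqref{eq:basic}, $\E[c_1^2\mathbf 1\{\rho_1>h\}]\le Ch^{-2\gamma}a^2$. Now put $t=\|Z_1-Z_2\|$ and suppose that $\rho_1=t\le h$. Then $\rho_2=\min(t,\sigma_2)$, and Lemma~\ref{lem:det}(ii) and (iii) give
\[
c_1^2=(\mathbf Qr)_1^2\le Q_{11}\,r^\top\mathbf Qr\le C\big\{t^{-2\gamma}(r_1^2+r_2^2)+t^{-\gamma}r_2^2\sigma_2^{-\gamma}\big\}.
\]
The functions $r$ and $\sigma$ do not depend on $(Z_1,Z_2)$. By (A1),
\[
\int_{\|z'-z\|\le h}\|z'-z\|^{-\beta}\mu(dz')\le Ch^{d-\beta}\qquad\text{for }\beta\in\{\gamma,2\gamma\}.
\]
Integrate over $Z_2$ in the term containing $r_1$, and over $Z_1$ in the other terms. Then sum over the $n-1$ possible nearest neighbors of $Z_1$. By \eqref{eq:near} and \eqref{eq:risk},
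\[
\E[c_1^2\mathbf 1\{\rho_1\le h\}]\le Cnh^d\big\{h^{-2\gamma}\E r_1^2+h^{-\gamma}\E[r_1^2\sigma_1^{-\gamma}]\big\}\le Ch^{-2\gamma}a^2 .
\]
Since $(\mathbf Mg)_1=h^\gamma c_1$, the proof is complete.
\end{proof}

The next two lemmas are needed only for the explicit limits. The first is a version of the screening effect in kriging (Stein, 2002).

\begin{lemma}\label{lem:screen}
Let $\Pi\subset\R^q$ be an infinite, locally finite set containing $0$. Let $\Pi_n$ be finite sets that eventually agree with $\Pi$ on each ball $B_R=\{\|z\|\le R\}$. Let $c^n$ be the column of $\mathbf Q(\Pi_n)$ indexed by $0$. Then, for each $z\in\Pi$, $c_z^n$ converges to a limit $c_z$ that depends only on $\Pi$. Moreover, with $\rho_z$ computed in $\Pi_n$,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\sum_{\|z\|>R}\rho_z^\gamma(c_z^n)^2=0 .
\]
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty$ equal one near $0$, and put $\chi_R=\chi(\cdot/R)$. We first show that
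\begin{equation}\label{eq:cut}
\En(\chi_Ru-u)\to0\qquad\text{for every }u\in\mathcal U.
\end{equation}
This holds for constants, since $\En(\chi_R)=R^{-\gamma}\En(\chi)$, and it holds for Schwartz functions. Sums of these two types are dense in $\mathcal U_0=\{u\in\mathcal U:u(0)=0\}$, as is seen by taking $k\in C_c^\infty(\R^q\setminus\{0\})$. It remains to bound multiplication by $\chi_R$ on $\mathcal U_0$ uniformly in $R$. By scaling we may take $R=1$. Split the integral \eqref{eq:U} at $\|\omega\|=1$. The low-frequency part and each of its derivatives are at most $C\En(u)^{1/2}$ on the support of $\chi$. The high-frequency part is an element of $H^m$ plus a constant, both of size at most $C\En(u)^{1/2}$. Since multiplication by $\chi$ is bounded on $H^m$, \eqref{eq:cut} follows.

Let $b^R$ be the column of $\mathbf Q(\Pi\cap B_R)$ indexed by $0$, extended by zeros. By Lemma~\ref{lem:det}, $b_0^R$ is the least energy of a function that equals one at $0$ and vanishes on the rest of $\Pi\cap B_R$. It increases with $R$ to a finite limit $c_0$. A weak limit $u$ of the minimizers has $u(0)=1$, vanishes on $\Pi\setminus\{0\}$, and satisfies $\En(u)\le c_0$. For fixed $R$ and large $n$, we have $b_0^R\le c_0^n\le\En(\chi_Ru)$. Hence \eqref{eq:cut} gives $c_0^n\to c_0$.

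For every $b\perp\mathbf 1$ supported on $\Pi_n$, we have $-\frac12b^\top\mathbf Dc^n=b_0$. Thus $[c^n-b^R]^2=c_0^n-b_0^R$ for large $n$, and \eqref{eq:lnd} gives
\[
\limsup_{n\to\infty}\sum_z\rho_z^\gamma(c_z^n-b_z^R)^2\le C_\gamma(c_0-b_0^R).
\]
The right side tends to zero as $R\to\infty$. Both claims follow, with $c_z=\lim_Rb_z^R$.
\end{proof}

From now on, $\Pi$ is a unit-rate Poisson process on $\R^q$ with the origin added. Put
\[
m_1=\E c_0,\qquad m_2=\E c_0^2,\qquad m_3=\E\sum_{z\ne0}c_z^2,\qquad \vartheta_1=m_2/m_1^2,\qquad\vartheta_2=m_3/m_1^2 .
\]

\begin{lemma}\label{lem:lln}
Suppose that Assumption~\ref{as:A} holds with $d=q$ and fixed $\mu$. Then $m_1,m_2,m_3$ are finite. For bounded measurable $\phi,\psi$ and $k=1,2$,
\begin{align*}
\frac1n\sum_iM_{ii}^k\phi(Z_i)&\to^pm_k\,\E[(\pi^{k\gamma/q}\phi)(Z)],\\
\frac1n\sum_{i\ne j}M_{ij}^2\phi(Z_i)\psi(Z_j)&\to^pm_3\,\E[(\pi^{2\gamma/q}\phi\psi)(Z)].
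\end{align*}
\end{lemma}

\begin{proof}
We use the method of Penrose and Yukich (2003). Condition on $Z_1=z_1$ and $Z_2=z_2$, where $z_1\ne z_2$ are Lebesgue points of $\pi$ at which $\pi>0$. Consider the two sets $\{(Z_j-z_l)/h:j\le n\}$, $l=1,2$. On every fixed ball, they converge jointly in total variation to independent Poisson processes of rates $\pi(z_l)$, each with the origin added. We can therefore couple them with their limits so that, with probability tending to one, they agree on balls whose radii tend to infinity. Lemma~\ref{lem:screen} then applies almost surely along subsequences. By scaling, the limiting entries of the $l$th column of $\mathbf M$ are distributed as $(\pi(z_l)^{\gamma/q}c_z)_{z\in\Pi}$.

For any $K>0$,
\[
\sum_{j:\|Z_j-Z_1\|>Rh}M_{1j}^2\le K\sum_{j:\|Z_j-Z_1\|>Rh}(\rho_j/h)^\gamma M_{1j}^2+\sum_jM_{1j}^2\mathbf 1\{\Lambda_j>K\}.
\]
By Lemma~\ref{lem:screen}, the first term tends to zero in probability as $n\to\infty$ and then $R\to\infty$. By exchangeability, the second has mean $\E[(\mathbf M^2)_{11}\mathbf 1\{\Lambda_1>K\}]$. This is uniformly small for large $K$ by Lemma~\ref{lem:mom}. Distant points are thus negligible. By Lebesgue's differentiation theorem, the maximum of $|\psi(Z_j)-\psi(Z_1)|$ over $\|Z_j-Z_1\|\le Rh$ tends to zero in probability.

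It follows that, in each of the stated averages, the summands with $i=1$ and $i=2$ converge jointly in distribution to two independent copies of a variable with the stated mean. The summands are exchangeable, and they are uniformly integrable by Lemma~\ref{lem:mom}. This shows that the means are finite. Truncation and Chebyshev's inequality give the convergence.
\end{proof}

\subsection{Proofs for the coefficient and the null distributions}
Put $N_n=n^{-1/2}\sum_{i,j}M_{ij}\Psi_i\otimes\Phi_j$ and $N_n^*=n^{-1/2}\sum_i\eta_i^*\widehat e_i\otimes(\mathbf M\Phi)_i$. Then
\begin{equation}\label{eq:scale}
\sqrt nS_n=\frac n{\tr\mathbf M}N_n,\qquad T_n^*=\Big(\frac n{\tr\mathbf M}\Big)^2\|N_n^*\|^2 .
\end{equation}
We write $\mathbf Z=(Z_1,\dots,Z_n)$ and $\mathbf W=(W_1,\dots,W_n)$. By (A2), the functions $f$, $g$, $\Delta$, $\xi$ and $\E[\|e\|^4\mid W]$ are bounded.

\begin{proof}[Proof of Theorem~\ref{thm:coef}]
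Write $\{x,y\}=n^{-1/2}\sum_{i,j}M_{ij}x_i\otimes y_j$ and $\zeta=\Delta+e$. Then
\[
N_n=\{f,g\}+\{f,\xi\}+\{\zeta,g\}+\{\zeta,\xi\}.
\]
Factor $\mathbf M=\mathbf M^{1/2}\mathbf M^{1/2}$. The Cauchy--Schwarz inequality and the first part of Lemma~\ref{lem:stab} give $\{f,g\}=O_p\{\sqrt n\,a_f(h)a_g(h)\}$. Given $\mathbf Z$, the pairs $(\zeta_i,\xi_i)$ are independent and centered. The second part of Lemma~\ref{lem:stab} therefore gives $\E\|\{f,\xi\}\|^2\le Ca_f(h)^2$ and $\E\|\{\zeta,g\}\|^2\le Ca_g(h)^2$. Hence
\begin{equation}\label{eq:exp}
N_n=\{\zeta,\xi\}+O_p\big\{\sqrt n\,a_f(h)a_g(h)+a_f(h)+a_g(h)\big\}.
\end{equation}
Given $\mathbf Z$, the mean of $\{\zeta,\xi\}$ is $n^{-1/2}\sum_iM_{ii}\Cc(Z_i)$. Terms with different index sets $\{i,j\}$ are uncorrelated, so the conditional variance is at most $Cn^{-1}\tr\mathbf M^2=O_p(1)$. Since $\tr\mathbf M\ge\kappa n$, part (i) follows.

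For a fixed law, $a_f(t)$ and $a_g(t)$ tend to zero, because $C_c^\infty$ is dense in $L^2(\mu)$. This proves the first claim of (ii). Part (iii) follows by applying Lemma~\ref{lem:lln} to finitely many coordinates of $\Cc$ and using $\E[M_{11}\mid Z_1]\le C$ for the remainder.

Suppose now that $H_0$ is false. Then $\Omega=\{z:\E[\|\Delta(W)\|^2\mid Z=z]>0\}$ has positive measure. For $\phi\in L^2(\mu)$, define
\[
\mathcal T\phi=\E[\phi(Z)\Cc(Z)]=\E[\phi(Z)\Delta(W)\otimes\Phi(W)].
\]
Each coordinate of $\phi\Delta$ is the density, with respect to the law of $W$, of a signed measure with total mass zero. Since $\Phi$ is characteristic, $\mathcal T\phi=0$ implies $\phi\Delta=0$, and so $\phi=0$ on $\Omega$. Thus $\mathbf 1_\Omega$ is orthogonal to the kernel of $\mathcal T$ and lies in the closure of the range of its adjoint. For each $\delta>0$, there is therefore a tensor $b$ with $\|\langle b,\Cc(\cdot)\rangle-\mathbf 1_\Omega\|_{L^2(\mu)}\le\delta$. Then
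\[
\Big\langle b,\frac1n\sum_iM_{ii}\Cc(Z_i)\Big\rangle\ge\frac1n\sum_iM_{ii}\mathbf 1_\Omega(Z_i)-\Big(\frac{\tr\mathbf M^2}n\Big)^{1/2}\{\delta+o_p(1)\}.
\]
By \eqref{eq:count}, with probability tending to one the first term on the right exceeds a positive constant that does not depend on $\delta$. Since $\tr\mathbf M^2=O_p(n)$, $\tr\mathbf M=O_p(n)$ and $\delta$ is arbitrary,
\begin{equation}\label{eq:signal}
\Big\|\sum_iQ_{ii}\Cc(Z_i)\Big/\tr\mathbf Q\Big\|^{-1}=O_p(1).
\end{equation}
Together with (i), this completes the proof of (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
An index of at least $(d+\gamma)/2$ can be lowered to one in $(d/2,(d+\gamma)/2)$. For a fixed law, both $a_f(t)$ and $a_g(t)$ tend to zero. It therefore suffices to show that $a_f(t)\le Ct^s$ for $t\le1$ when $f$ is $s$-smooth and $0<s<(d+\gamma)/2$.

Let $\varphi\in C_c^\infty$ have integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $f_j$ be the convolution of $f$ with $2^{jq}\varphi(2^j\cdot)$ for $j\ge0$, and put $f_{-1}=0$. Taylor's theorem gives $\|f-f_j\|_\infty\le C2^{-js}$. It also bounds the derivatives of order $k$ of $f_j-f_{j-1}$ by $C_k2^{j(k-s)}$.

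Let $\chi_j$ equal one on the support of $\mu$, vanish outside its $2^{-j}$-neighborhood, and have derivatives of order $k$ bounded by $C_k2^{jk}$. By (A1), this neighborhood has volume at most $C2^{-j(q-d)}$. Interpolating between integer Sobolev norms gives
\[
\En\{\chi_j(f_j-f_{j-1})\}\le C2^{2j(m-s)-j(q-d)}=C2^{j(d+\gamma-2s)}.
\]
The function $u=\sum_{j=0}^J\chi_j(f_j-f_{j-1})$ equals $f_J$ on the support of $\mu$. By the triangle inequality, $\En(u)\le C2^{J(d+\gamma-2s)}$. Choosing $2^{-J}\asymp t$ proves the claim.
\end{proof}

The remaining theorems follow from one Gaussian approximation. Define
\[
\Sigma_n=\frac1n\sum_iM_{ii}^2\,\E[V(W_i)\otimes\xi_i\xi_i^*\mid Z_i]+\frac1n\sum_{i\ne j}M_{ij}^2\,\E[V(W_i)\mid Z_i]\otimes\Gamma(Z_j).
\]

\begin{lemma}\label{lem:gauss}
Suppose that Assumptions~\ref{as:A} and~\ref{as:B} hold and that $\|\Delta\|_\infty\to0$. Consider the law of $N_n-n^{-1/2}\sum_iM_{ii}\Cc(Z_i)$ given $\mathbf W$, and the law of $N_n^*$ given the data. Both are within $o_p(1)$ of $N(0,\Sigma_n)$ in the bounded Lipschitz metric. Moreover, $\tr\Sigma_n=O_p(1)$ and $1/\lambda_{\max}(\Sigma_n)=O_p(1)$.
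\end{lemma}

\begin{proof}
Put $t_i=(\mathbf M\xi)_i$. Since $\E[\|t_i\|^4\mid\mathbf Z]\le C\{(\mathbf M^2)_{ii}\}^2$, Lemma~\ref{lem:mom} shows that $\|t_1\|^2$ is uniformly integrable and that
\begin{equation}\label{eq:lyap}
n^{-2}\sum_i\E[\|t_i\|^4\mid\mathbf Z]\le Cn^{-2}\|\mathbf M\|^2\tr\mathbf M^2=o_p(1).
\end{equation}

\emph{Step 1: linearization of the statistic.} Given $\mathbf Z$, the variance of $\{\Delta,\xi\}$ is at most $C\|\Delta\|_\infty^2n^{-1}\tr\mathbf M^2=o_p(1)$. By \eqref{eq:exp} and (B1),
\[
N_n-n^{-1/2}\sum_iM_{ii}\Cc(Z_i)=U_n+o_p(1),\qquad U_n=n^{-1/2}\sum_ie_i\otimes t_i .
\]

\emph{Step 2: linearization of the bootstrap.} Put $U_n^*=n^{-1/2}\sum_i\eta_i^*e_i\otimes t_i$ and $\delta_i=\E[\|\widehat e_i-e_i\|^2\mid\mathbf W]$. Since $\E[\|\widehat e_i\|^2\mid\mathbf W]\le C$, Lemma~\ref{lem:stab} gives
\[
\E\|N_n^*-U_n^*\|^2\le Ca_g(h)^2+\frac2n\sum_i\E[\delta_i\|t_i\|^2].
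\]
The $\delta_i$ are bounded, so the right side tends to zero if $\max_i\E\delta_i\to0$. We have
\[
\delta_i\le C\Big\{v_1+\|\Delta\|_\infty^2+\sum_kv_k\|f(Z_i)-f(Z_{i(k)})\|^2\Big\},
\]
and we bound the last sum as in Stone (1977). By (A1) and a binomial tail bound, the probability that fewer than $k$ other points lie within distance $r\le2L$ of $Z_i$ is at most $\exp(k-\kappa nr^d)$. Integrating gives two consequences. First, $\E\|Z_i-Z_{i(k)}\|^\gamma\le C(k/n)^{\gamma/d}$. Second, given $Z_j$, the probability that $Z_j$ is among the first $k$ neighbors of $Z_i$ is at most $Ck/n$.

By (B1), for each $\epsilon>0$ we can write $f=u+f'$ with $\E\|f'(Z)\|^2\le\epsilon$ and $\En(u)\le C_\epsilon$, uniformly in $n$. By the first consequence and Jensen's inequality, $u$ contributes at most $CC_\epsilon(\sum_kkv_k/n)^{\gamma/d}=o(1)$ to $\E\delta_i$. By the second and the monotonicity of $v_k$, $f'$ contributes at most $C\epsilon$. Hence $\E\|N_n^*-U_n^*\|^2\to0$.

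\emph{Step 3: reduction to finite dimension.} In either feature space, let $P_k$ project on the first $k$ vectors of an orthonormal basis. By (A2) and the continuity of the features, $\|(I-P_k)\xi\|^2$ and $\E[\|(I-P_k)e\|^2\mid W]$ are at most some $\epsilon_k\to0$, uniformly in $n$. Hence projection by $P_k\otimes P_k$ changes each of $U_n$, $U_n^*$ and a $N(0,\Sigma_n)$ element by at most $C\epsilon_k$ in mean square. It suffices to treat finitely many coordinates.

\emph{Step 4: the covariances.} Given $\mathbf W$, the summands of $U_n$ are independent and centered, and \eqref{eq:lyap} is Lyapunov's condition. The covariance of $U_n$ is $\widetilde\Sigma_n=n^{-1}\sum_iV(W_i)\otimes t_it_i^*$. Given the data, $U_n^*$ is Gaussian with covariance $n^{-1}\sum_ie_ie_i^*\otimes t_it_i^*$. By \eqref{eq:lyap} and Chebyshev's inequality, the entries of these two operators differ by $o_p(1)$.

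Next, $\E[\widetilde\Sigma_n\mid\mathbf Z]=\Sigma_n$. An entry of $n\widetilde\Sigma_n$ has the form $\sum_ib_ix_iy_i$, where $b_i$ is a bounded function of $W_i$, and $x_i,y_i$ are coordinates of $t_i$. Resampling $X_k$ given $Z_k$ changes this sum by at most
\[
C\big\{|x_ky_k|+M_{kk}(|x_k|+|y_k|)+(\mathbf M^2)_{kk}+|(\mathbf M(bx))_k|+|(\mathbf M(by))_k|\big\},
\]
where $bx$ and $by$ are entrywise products. By the Efron--Stein inequality, the variance of the sum given $\mathbf Z$ is at most $C\|\mathbf M\|^2\tr\mathbf M^2=o_p(n^2)$. Thus the entries of $\widetilde\Sigma_n-\Sigma_n$ are $o_p(1)$. Since $\tr\Sigma_n\le Cn^{-1}\tr\mathbf M^2=O_p(1)$, both Gaussian approximations follow.

\emph{Step 5: nondegeneracy.} Put $\ell(Z)=\E[\|e\|^2\|\xi\|^2\mid Z]$, which is bounded. By \eqref{eq:count},
\[
\tr\Sigma_n\ge\frac1n\sum_iM_{ii}^2\ell(Z_i)\ge\delta^2\Big\{\frac1n\sum_i\ell(Z_i)-C\delta^{d/\gamma}\Big\}.
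\]
For small fixed $\delta$, (B2) shows that this exceeds some $\kappa>0$ with probability tending to one. By Step 3, the trace outside the first $k^2$ tensor coordinates has mean at most $C\epsilon_k$. Hence $\lambda_{\max}(\Sigma_n)\ge\kappa/(2k^2)$ with probability at least $1-C\epsilon_k-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
By Lemma~\ref{lem:lln}, $n^{-1}\tr\mathbf M\to^pm_1\E[\pi(Z)^{\gamma/q}]$, and each entry of $(n/\tr\mathbf M)^2\Sigma_n$ converges in probability to the corresponding entry of $\Sigma$. The weak convergence follows from \eqref{eq:scale}, Lemma~\ref{lem:gauss} and Step 3 of its proof.

Clearly $\vartheta_1\ge1$ and $\vartheta_2\ge0$. To study $\gamma\downarrow0$, take $Z$ uniform on $[0,1]^q$. Then $P(\rho_1\le th)\le b_qt^q$, where $b_q$ is the volume of the unit ball. By Lemma~\ref{lem:det}(ii),
\[
m_2+m_3=\lim_nn^{-1}\E\tr\mathbf M^2\le C_\gamma^2\limsup_n\E\Lambda_1^2\le\frac{C_\gamma^2\,b_q^{2\gamma/q}}{1-2\gamma/q}\longrightarrow4 .
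\]
Now let $b$ equal $1$ at the origin and $-1/k$ at the $k$ nearest other points of $\Pi$. By \eqref{eq:dual}, $c_0\ge1/[b]^2$. As $\gamma\downarrow0$, all off-diagonal entries of $\mathbf D$ tend to one, so $[b]^2\to(1+1/k)/2$. Since $k$ is arbitrary, Fatou's lemma gives $\liminf m_1\ge2$. Hence $\limsup(\vartheta_1+\vartheta_2)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
By \eqref{eq:scale}, the test compares $\|N_n\|^2$ with a quantile of $\|N_n^*\|^2$. Let $F_n$ be the distribution function of the squared norm of a $N(0,\Sigma_n)$ element. This squared norm is $\lambda_{\max}(\Sigma_n)\chi_1^2$ plus an independent variable. Hence $F_n$ assigns mass at most $\{\delta/\lambda_{\max}(\Sigma_n)\}^{1/2}$ to any interval of length $\delta$.

Under $H_0$ we have $\Cc=0$. By Lemma~\ref{lem:gauss}, the distribution functions of $\|N_n\|^2$ given $\mathbf W$ and of $\|N_n^*\|^2$ given the data are therefore uniformly within $o_p(1)$ of $F_n$. For each small $\epsilon>0$, the bootstrap quantile lies between the $(1-\alpha-\epsilon)$ and $(1-\alpha+\epsilon)$ quantiles of $F_n$ with probability tending to one. These two quantiles are functions of $\mathbf W$. The rejection probability is thus within $\epsilon+o(1)$ of $\alpha$.
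\end{proof}

\subsection{Proofs for the alternatives}
\begin{proof}[Proof of Theorem~\ref{thm:power}]
Under Assumption~\ref{as:A} alone, Lemmas~\ref{lem:mom} and~\ref{lem:stab} give $\E\|N_n^*\|^2\le C\,\E\|(\mathbf M\Phi)_1\|^2\le C$. By \eqref{eq:scale} and Markov's inequality,
\begin{equation}\label{eq:crit}
t_n^*=O_p(1).
\end{equation}
Under $H_{1,n}$, we have $\Cc=c_n\Cc_0$ with $\Cc_0(Z)=\E[\Delta_0(W)\otimes\xi\mid Z]$, and \eqref{eq:signal} holds for $\Cc_0$. In cases (i) and (ii), the remainder in Theorem~\ref{thm:coef}(i) is $o_p(|c_n|)$. Hence $nc_n^2/T_n=O_p(1)$, and both claims follow from \eqref{eq:crit}.

In case (iii), $m_\Delta=\E[w(Z)\Cc_0(Z)]$. This is nonzero by the description of the kernel of $\mathcal T$ in the proof of Theorem~\ref{thm:coef}, because $w>0$. As in that proof, $\sqrt n\sum_iQ_{ii}\Cc(Z_i)/\tr\mathbf Q\to^p\tau m_\Delta$. By the uniform integrability of $(\mathbf M^2)_{11}$, replacing $V$ by its limit changes $\Sigma_n$ by $o_p(1)$ in trace norm. Lemmas~\ref{lem:lln} and~\ref{lem:gauss} now give $\sqrt nS_n\to^D\mathcal G+\tau m_\Delta$. They also show that the bootstrap law of $T_n^*$ converges in probability to the law of $\|\mathcal G\|^2$. By (B2), $\Sigma\ne0$. The distribution function of $\|\mathcal G\|^2$ is therefore continuous and strictly increasing on $(0,\infty)$, so $t_n^*\to^pt_{1-\alpha}$. Since $\|\mathcal G+\tau m_\Delta\|^2$ has no atoms, the claim follows.
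\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $s+s'>q/2$, and take any sequence of laws in $\mathcal P_{n,\delta}$. By \eqref{eq:count}, $\sum_iM_{ii}\Cc(Z_i)\ge\kappa n^{1/2+\delta}$ with probability tending to one. The first claim follows from Theorem~\ref{thm:coef}(i), Proposition~\ref{prop:smooth} and \eqref{eq:crit}.

Let $s+s'<q/2$. Partition the unit cube into $k\asymp n^{1+4\delta}$ equal cubes. In each, place a rescaled copy of a smooth bump with values in $[0,1]$ that equals one on half of the cube. Let $\lambda(z)$ be the sum of these bumps with independent random signs. For small $\delta$ and large $n$, we can choose $a,b\in(0,1/4]$ with $ab=n^{-1/2+\delta}$ such that $a\lambda$ is $s$-smooth and $b\lambda$ is $s'$-smooth. By symmetry, assume that $a\le b$. With respect to the uniform law, consider the densities
\[
\{1+a\lambda(z)y\}\{1+b\lambda(z)x\}\qquad\text{and}\qquad1+b\lambda(z)x+ab\lambda(z)^2xy .
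\]
The first defines a null law in $\mathcal P$, and the second defines a law in $\mathcal P_{n,\delta}$.

Average both sample likelihoods over the signs. Given $\mathbf Z$, they factor over the cubes. The two factors agree for a cube with at most one observation. For a cube with $l\ge2$ observations, expand the products. Each surviving term in their difference contains a factor $a\lambda y$ and another factor that is odd in the sign. The difference is thus at most $4^lab$, while the second likelihood factor is at least $2^{-l}$. The $\chi^2$ divergence for this cube is at most $32^l(ab)^2$. The Kullback--Leibler divergence between the two mixtures is therefore at most
\[
k(ab)^2\sum_{l\ge2}\frac{(32n/k)^l}{l!}\le\frac{Cn^2(ab)^2}k\le Cn^{-2\delta}.
\]
Pinsker's inequality completes the proof.
\end{proof}

\end{document}
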